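\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}

\title{Lower Bounds for Reducing the Size of the\\
Complex Bethe--Salpeter Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real definite Bethe--Salpeter eigenvalue problem of order $2n$ is reduced to
order $n$ by one matrix multiplication, and Cholesky factorizations make the
reduced problem symmetric. The algorithm of Shao, da Jornada, Yang, Deslippe,
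and Louie for the complex problem stays at order $2n$. We prove that this
difference is unavoidable in two models of exact computation, in which the
output must have all squared excitation energies among its eigenvalues.
First, consider a fixed sequence of arithmetic operations and root extractions
that never divides by zero or takes a root of zero on definite input. If
$n\ge10$ and the output is diagonalizable, then its order is at least $2n-1$.
This bound is attained. Second, if breakdowns and defective outputs are allowed,
then $t$ sums, products, and inverses of matrices of order at most $2n$ cannot
bring the order below $2n-2^t\sqrt{32n}$. The least number of such operations
that halves the problem is $\Theta(\log n)$.

\medskip
\textbf{Keywords:} Bethe--Salpeter equation, skew-symmetric eigenvalue problems,
half-size reduction, lower bounds, determinantal representations
\end{abstract}

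\section{Introduction}
\label{sec:intro}
The optical response of a molecule or a solid is governed by its electron--hole
excitations. After discretization of the Bethe--Salpeter equation, their
energies are the positive eigenvalues of
\begin{equation}
\label{eq:H}
H=\begin{bmatrix}A&B\\-\conj B&-\conj A\end{bmatrix},
\qquad A=A\herm,\quad B=B\trans\in\mathbb C^{n\times n}.
\end{equation}
We assume throughout that the problem is \emph{definite}, meaning that
$\diag(I,-I)H$ is positive definite. The eigenvalues are then
$\pm\lambda_1,\dots,\pm\lambda_n$ with $\lambda_j>0$. Since only $n$ numbers are
to be found, one would like to pass a matrix of order $n$ to the eigensolver. By
a \emph{reduction of order $m$} we mean an $m\times m$ matrix $F$, computed from
$A$ and $B$, that has $\lambda_1^2,\dots,\lambda_n^2$ among its eigenvalues. A
matrix $Z$ with eigenvalues or singular values $\lambda_j$ gives the reduction
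$Z^2$ or $Z\herm Z$.

For real $A$ and $B$, the product $(A+B)(A-B)$ is a reduction of order $n$. So
is Casida's symmetric matrix $(A-B)^{1/2}(A+B)(A-B)^{1/2}$~\cite{Casida}. Shao,
da Jornada, Yang, Deslippe, and Louie~\cite{Shao} obtain the $\lambda_j$ as the
singular values of $L_2\trans L_1$, where $L_1$ and $L_2$ are the Cholesky
factors of $A+B$ and $A-B$. Benner and Penke~\cite{BP} extend this approach to a
different complex block structure, which occurs in crystals with time-inversion
symmetry.

For the general complex problem~\eqref{eq:H}, the algorithm in~\cite{Shao} also
uses a Cholesky factorization and a product, but it arrives at a real
skew-symmetric matrix of order $2n$. Special parallel eigensolvers have been
written for that matrix~\cite{Penke,Shao}. Its order can be halved by
Householder tridiagonalization~\cite{WG}, and Van Loan's method~\cite{VL} does
something similar for general Hamiltonian matrices. These methods take a
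sequence of $\Theta(n)$ elimination steps, some of which are undetermined when
eigenvalues coincide. Recently, Kressner and Mataigne~\cite{KM} halved the
skew-symmetric problem with a polar decomposition, which is itself computed
iteratively. This leaves the question of whether the complex problem has a
reduction as simple as the real one. We know of no earlier lower bound for it.

We show that it does not. Our first result concerns algorithms that, like the
Cholesky factorization, perform a fixed sequence of arithmetic operations and
root extractions without breakdown. For $n\ge10$, a diagonalizable reduction
computed in this way has order at least $2n-1$, however long the sequence is.
Within this class, the order obtained in~\cite{Shao} can be improved by exactly
one.

Our second result permits breakdowns and defective outputs, and counts sums,
products, and inverses of matrices of order at most $2n$. Halving the complex
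problem takes at least $\frac12\log_2n-\frac52$ of these operations, and
$3\lceil\log_2n\rceil+4$ suffice. We also show that a half-size reduction by
rational functions has only one Jordan block per eigenvalue wherever it is
defined, and that Casida's formula has no complex analogue built from $A$, $B$,
and matrix square roots. All these statements concern exact arithmetic. They are
not bounds on flop counts or rounding errors.

The main obstruction lies at double eigenvalues. A complex perturbation splits a
double eigenvalue $\lambda^2$ in a way that reveals $\lambda$ itself, sign
included. We make this precise in Section~\ref{sec:properties} and derive the
lower bounds in Section~\ref{sec:bounds}. Section~\ref{sec:examples} gives the
matching constructions.

\section{Properties of the squared spectrum}
\label{sec:properties}
This section collects the facts about multiple eigenvalues on which the lower
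bounds rest. We assume $n\ge2$.

\subsection{Relation to gyroscopic eigenvalue problems}
Let
\[
M=\begin{bmatrix}\Re(A+B)&\Im(A-B)\\-\Im(A+B)&\Re(A-B)\end{bmatrix},
\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
By~\cite[Section 2]{Shao}, the map $(A,B)\mapsto M$ is a real-linear bijection
onto the real symmetric matrices of order $2n$, the problem is definite exactly
when $M\succ0$, and $H$ is unitarily similar to $-\mi JM$. We therefore regard
$M$ as the input. Transposition shows that $\det(M+\mi zJ)$ is even in $z$, so
there is a polynomial $p$ with
\[
p(M,z^2)=\det(M+\mi zJ),\qquad p(M,w)=\prod_{j=1}^n(\lambda_j^2-w).
\]
For $K=K\trans$ and $G=-G\trans$, real or complex, put
\[
\cM(K,G)=\begin{bmatrix}K+G\trans G&G\trans\\G&I\end{bmatrix}.
\]
Taking a Schur complement gives the characteristic polynomial of a gyroscopic
system,
\begin{equation}
\label{eq:gyro}
p\bigl(\cM(K,G),z^2\bigr)=\det(K-2\mi zG-z^2I).
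\end{equation}
If $S$ is symplectic, that is, $S\trans JS=J$, then $p(S\trans MS,w)=p(M,w)$.
Williamson's theorem~\cite{Williamson}, followed by a diagonal symplectic
scaling, shows that every $M\succ0$ has the form
\begin{equation}
\label{eq:will}
M=S\trans\cM\bigl(\diag(\lambda_1^2,\dots,\lambda_n^2),0\bigr)S
\end{equation}
with $S$ real and symplectic. The $\lambda_j$ may be taken in any order.

\subsection{Splitting of a double eigenvalue}
Let $Q\in SO(n)$, let $\omega,x_3,\dots,x_n>0$, and put
$K=Q\diag(\omega,\omega,x_3,\dots,x_n)Q\trans$. Let $E_1,E_2,E_3$ be the
$n\times n$ matrices with leading blocks
\[
\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\begin{bmatrix}0&1\\-1&0\end{bmatrix}
\]
and zeros elsewhere. For $\xi\in\mathbb R^3$ define
\begin{equation}
\label{eq:family}
M_\xi=\cM\bigl(K+Q(\xi_1E_1+\xi_2E_2)Q\trans,\ \tfrac12\xi_3QE_3Q\trans\bigr),
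\qquad M_*=\cM(K,0).
\end{equation}
The direction $\xi_3$ is not available when $A$ and $B$ are real. It allows us
to express $\sqrt\omega$ rationally through a reduction and its derivatives.

\begin{lemma}
\label{lem:split}
Let $F$ be a real-analytic matrix function near $M_*$ with
$\det(F(M)-wI)=p(M,w)r(M,w)$, where $r$ is a polynomial in $w$. Put
\[
F_*=F(M_*),\qquad
F_a=\frac{\partial F(M_\xi)}{\partial\xi_a}\Big|_{\xi=0},\qquad
\phi(w)=r(M_*,w)\prod_{i=3}^n(x_i-w).
\]
If $F_*$ is diagonalizable and $\phi(\omega)\ne0$, then
\begin{equation}
\label{eq:trace}
\Bigl[\tr\bigl(\phi(F_*)F_1\,\phi(F_*)F_2\,\phi(F_*)F_3\bigr)\Bigr]^2
=-4\omega\,\phi(\omega)^6 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\det(F_*-wI)=(\omega-w)^2\phi(w)$. Thus $\omega$ is a semisimple double
eigenvalue, and its spectral projector is $P=\phi(F_*)/\phi(\omega)$. Let $C_a$
be the restriction of $PF_a$ to the two-dimensional range of $P$. By first order
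perturbation theory~\cite[Theorem II.5.4]{Kato}, the two eigenvalues of
$F(M_{\epsilon\xi})$ near $\omega$ are $\omega+\epsilon\mu_\pm+o(\epsilon)$,
where $\mu_\pm$ are the eigenvalues of $\sum_a\xi_aC_a$. On the other hand,
\eqref{eq:gyro} gives
\[
p(M_{\epsilon\xi},w)
=\bigl[(\omega-w)^2-\epsilon^2(\xi_1^2+\xi_2^2+w\xi_3^2)\bigr]
\prod_{i=3}^n(x_i-w).
\]
Hence $\mu_\pm=\pm(\xi_1^2+\xi_2^2+\omega\xi_3^2)^{1/2}$, and the
Cayley--Hamilton theorem yields
\[
(\xi_1C_1+\xi_2C_2+\xi_3C_3)^2=(\xi_1^2+\xi_2^2+\omega\xi_3^2)I.
\]
So the $C_a$ anticommute, $C_1^2=C_2^2=I$, and $C_3^2=\omega I$. The
anticommuting involutions $C_1$ and $C_2$ generate all $2\times2$ matrices, and
$C_1C_2C_3$ commutes with both. This product is therefore scalar. Its square is
$-\omega I$, so the square of its trace is $-4\omega$. This
is~\eqref{eq:trace}.
\end{proof}

We shall prove that the extra factor $r$ has to vanish at certain multiple
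eigenvalues. The next lemma converts that information into a count of its roots.

\begin{lemma}
\label{lem:order}
Let $\cI\subset\mathbb R$ be an open interval and let $h\ge1$ be an integer.
Suppose that $\rho(x_1,\dots,x_n,w)$ is analytic on $\cI^{n+1}$ and vanishes
whenever $h+1$ of the $x_i$ equal $w$.
\begin{enumerate}
\item[(a)] If $a\in\cI^n$ has $c>h$ coordinates equal to $v$, then
$\rho(a,\cdot)$ vanishes at $v$ to order at least $c-h$.
\item[(b)] If $\cI=\mathbb R$ and $\rho$ is a nonzero polynomial of degree at
most $n-j$ in $w$, where $j\ge1$, then its total degree is at least
$j(j-h)/(2h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Freeze the other $n-c$ coordinates, and expand $\rho$ in $w-v$ and the $c$
remaining variables $y_i=x_i-w$. The series vanishes when any $h+1$ of the $y_i$
are set to zero. Every monomial therefore contains at least $c-h$ of them. Now
put $y_i=v-w$.

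(b) Let $q(x)$ be a nonzero coefficient of $\rho$ as a polynomial in $w$, and
let $x^e$ be a monomial of highest degree in $q$. The mixed forward difference
of $q$ of multi-order $e$ is a nonzero constant. Hence $q(a)\ne0$ for some
integer vector $0\le a\le e$. For this vector, $\rho(a,\cdot)\ne0$ and
$\sum_ia_i\le\deg\rho$.

Let $c_v$ count the coordinates of $a$ equal to $v$. Part (a) gives
$\sum_v\max(c_v-h,0)\le n-j$, or equivalently $\sum_v\min(c_v,h)\ge j$. We can
thus select $j$ coordinates among which no value occurs more than $h$ times.
Consequently
\[
\deg\rho\ge\sum_{i=0}^{j-1}\lfloor i/h\rfloor\ge\frac{j(j-h)}{2h}.
\]
The last step holds because the remainders of $0,\dots,j-1$ modulo $h$ have
average at most $(h-1)/2$.
\end{proof}

Part (b) is a variant of the Tur\'an-type degree bound of Li and Li~\cite{LL}.

\subsection{Determinantal representations}
On the real problems $\cM(K,0)$, the polynomial $p$ is the determinant of
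$K-wI$, and the nullity of this matrix is the multiplicity of $w$. This behavior
cannot be extended polynomially to complex problems. Behind the following
theorem is the known fact that the divisor class group of the hypersurface
$\det X=0$ is $\mathbb Z$, with transposition acting as
$-1$~\cite[Section 8]{BV}. We give a direct proof.

\begin{theorem}
\label{thm:nullity}
Let $\cL(M,w)$ be a square polynomial matrix with $\det\cL=pr$ for a polynomial
$r$. If $M_0\succ0$, $p(M_0,w_0)=0$, and $r(M_0,w_0)\ne0$, then $\cL(M_0,w_0)$
has nullity one, whatever the multiplicity of $w_0$.
\end{theorem}
\begin{proof}
Write $M_0=S\trans\cM(K_0,0)S$ as in~\eqref{eq:will}. Let $X$ be an $n\times n$
matrix of indeterminates, and substitute
\[
K=\frac{X+X\trans}2+z^2I,\qquad G=\frac{\mi(X-X\trans)}{4z},\qquad
M=S\trans\cM(K,G)S,\qquad w=z^2.
\]
We now regard $\cL$ and $r$ as defined over $\mathcal R=\mathbb C[X,z,z^{-1}]$.
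They are unchanged by $(X,z)\mapsto(X\trans,-z)$. By~\eqref{eq:gyro}, $p$
becomes $\delta=\det X$. The given point corresponds to $X=K_0-w_0I$ and
$z=\sqrt{w_0}\ne0$. There $\delta$ vanishes and $r$ does not, so the prime
$\delta$ divides $\det\cL$ exactly once. The Smith form over the discrete
valuation ring $\mathcal R_{(\delta)}$ shows that $\cL$ has nullity one over the
fraction field of $\mathcal R/(\delta)$.

Let $U$ and $V$ be $n\times(n-1)$ matrices of indeterminates. Every singular
matrix has the form $UV\trans$, so the substitution $X=UV\trans$ embeds
$\mathcal R/(\delta)$ in $\mathcal S=\mathbb C[U,V,z,z^{-1}]$. The first
fundamental theorem of invariant theory~\cite[Theorem 5.2.1]{GW} states that the
image consists of all elements invariant under
\begin{equation}
\label{eq:action}
(U,V)\mapsto(U\Theta,V\Theta^{-\mathsf T}),\qquad\Theta\in GL_{n-1}(\mathbb C).
\end{equation}
Since $\mathcal S$ has unique factorization, $\cL$ has a null vector $y$ over
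$\mathcal S$ whose entries have no common factor. Every other null vector over
$\mathcal S$ is an $\mathcal S$-multiple of $y$. In particular, $y$ is unique up
to a unit $cz^k$.

The substitutions~\eqref{eq:action} and $(U,V,z)\mapsto(V,U,-z)$ fix $\cL$ and
preserve degrees in $z$. Each of them therefore multiplies $y$ by a nonzero
constant. For~\eqref{eq:action} this constant is a rational character of
$GL_{n-1}$, so it equals $(\det\Theta)^d$ for an integer $d$. Taking $\Theta$
scalar, we see that every monomial in $y$ has $\deg_U-\deg_V=d(n-1)$. The second
substitution reverses the sign of this difference. Hence $d=0$, and $y$ is
invariant.

The columns of $\adj\cL$ are null vectors over $\mathcal S$. Thus
$\adj\cL=yv\trans$ over $\mathcal S$, and $v$ is invariant as well. Lift $y$ and
$v$ to $\mathcal R$. There are a vector $a$ and a matrix $Y$ over $\mathcal R$
with
\[
\cL y=\delta a,\qquad\adj\cL=yv\trans+\delta Y.
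\]
Multiplying the second identity by $\cL$ and cancelling $\delta$ gives
$\cL Y=rI-av\trans$. At the given point $r\ne0$, so the right-hand side has
nullity at most one. The same is then true of $\cL$, which is singular there.
\end{proof}

\begin{corollary}
\label{cor:jordan}
Let $F$ be an $n\times n$ matrix of rational functions of $M$ with
$\det(F-wI)=p$. At every $M_0\succ0$ where $F$ is defined, $F(M_0)$ has one
Jordan block per eigenvalue. In particular, if $F$ is defined at $A=I$, $B=0$,
then it is similar there to a single Jordan block of order $n$.
\end{corollary}
\begin{proof}
Let $q$ be a common denominator with $q(M_0)\ne0$. Apply
Theorem~\ref{thm:nullity} to $\cL=q(F-wI)$ and $r=q^n$.
\end{proof}

If $\cL$ is affine, nullity one at an eigenvalue of high multiplicity forces
$\cL$ to be large. To show this we use the Hessian method of Mignon and
Ressayre~\cite{MR}.

\begin{lemma}
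\label{lem:hessian}
In Theorem~\ref{thm:nullity}, suppose that $\cL$ has order $\ell$ and entries
affine in $(M,w)$. If $w_0$ is a root of $p(M_0,\cdot)$ of multiplicity $k\ge2$,
then $\ell\ge kn/4$.
\end{lemma}
\begin{proof}
Write $M_0=S\trans\cM(K_0,0)S$ with $K_0-w_0I=\diag(0_k,\Delta)$, where $\Delta$
is diagonal and nonsingular. Restrict $\cL$ to $w=w_0$ and
$M=S\trans\cM(K,0)S$, so that it becomes an affine function of the symmetric
matrix $K$. By Theorem~\ref{thm:nullity}, we can permute rows and columns to get
\[
\cL=\begin{bmatrix}\alpha&b\trans\\c&N\end{bmatrix}
\]
with $N$ of order $\ell-1$ and nonsingular near $K_0$. Then
\[
g(K):=\alpha-b\trans N^{-1}c=u(K)\det(K-w_0I),
\]
where $u=\pm r/\det N$ is analytic and nonzero near $K_0$.

The Hessian of $g$ has rank at most $2(\ell-1)$ at every $K_1$ near $K_0$.
Indeed, adding constant multiples of the last $\ell-1$ rows and columns to the
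first ones leaves $g$ unchanged, and lets us assume $b(K_1)=c(K_1)=0$. The
quadratic part of $g$ at $K_1$ is then $-b\trans N(K_1)^{-1}c$, a sum of
$\ell-1$ products of linear forms.

This rank bound survives affine substitutions and locally uniform limits of
holomorphic functions. For symmetric $Y$ of order $k$ and $Z$ of size
$k\times(n-k)$, we have
\[
\lim_{\epsilon\to0}\epsilon^{-2k}\,
g\left(w_0I+\begin{bmatrix}\epsilon^2Y&\epsilon Z\\
\epsilon Z\trans&\Delta\end{bmatrix}\right)
=u(K_0)\det(\Delta)\det(Y-Z\Delta^{-1}Z\trans).
\]
With $Y=I+E$, the quadratic part of the last determinant at $E=0$, $Z=0$ is
\[
\tfrac12\bigl((\tr E)^2-\tr E^2\bigr)-\tr(Z\Delta^{-1}Z\trans).
\]
Splitting $E$ into its scalar and traceless parts shows that this form is
nondegenerate for $k\ge2$. Therefore
$2(\ell-1)\ge k(k+1)/2+k(n-k)\ge kn/2$.
\end{proof}

\section{Lower bounds for reductions}
\label{sec:bounds}
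We now apply these properties to algorithms. We never require that a reduction
be obtained by similarity transformations, or that it determine the eigenvectors
of $H$.

\subsection{Reductions without breakdown}
A \emph{finite algorithm} is a fixed finite sequence of scalar operations,
applied to the entries of $M$, to complex constants, and to earlier results. The
operations are addition, subtraction, multiplication, division, conjugation, and
extraction of roots of any order. The algorithm \emph{breaks down} at an input
if a divisor or a radicand vanishes there. Away from breakdowns the roots are
chosen continuously, so the output is real-analytic. For example, the Cholesky
factorization is a finite algorithm with no breakdown on positive definite
input. The following theorem needs the absence of breakdown at one input only.

\begin{theorem}
\label{thm:finite}
Let $n\ge10$. Suppose that a finite algorithm does not break down at $M=I$, that
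is, at $A=I$ and $B=0$. If its output $F(M)$ is a diagonalizable reduction of
order $m$ for all $M$ near $I$, then $m\ge2n-1$.
\end{theorem}
\begin{proof}
Choose $0<\varepsilon<1$ so that, for $\|M-I\|_2<\varepsilon$, there is no
breakdown and $F(M)$ is a diagonalizable reduction. Put
$\cI=(1-\varepsilon,1+\varepsilon)$. Since the input is real, we can eliminate
conjugations by computing the conjugate of every quantity alongside it. Let
$\Bbbk$ be the countable field generated by $\mi$, the constants of the
algorithm, and their conjugates.

Divide $\det(F(M)-wI)$ by $p(M,w)$ as polynomials in $w$. The remainder vanishes
on the dense set where the $\lambda_j$ are distinct, and hence everywhere. So
\[
\det(F(M)-wI)=p(M,w)\,r(M,w),
\]
where $r$ has degree $m-n$ in $w$ and leading coefficient $\pm1$. Its
coefficients are integer polynomials in the entries of $M$ and $F(M)$. We claim
that, with $M_*$ as in~\eqref{eq:family},
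\begin{equation}
\label{eq:claim}
r(M_*,\omega)=0\qquad\text{for all }Q\in SO(n)\text{ and }
\omega,x_3,\dots,x_n\in\cI.
\end{equation}

We first construct an input at which the algorithm cannot produce
$\sqrt\omega$. Call $(Q,z)\in SO(n)\times\mathbb R^5$ \emph{generic} if every
polynomial over $\Bbbk$ that vanishes at $(Q,z)$ vanishes on all of
$SO(n)\times\mathbb R^5$. This manifold is connected and real-analytic, so
generic points are dense by Baire's theorem. Take one with all $z_j^2\in\cI$,
and put
\[
M_0=\cM\bigl(Q\diag(z_1^2,z_1^2,\dots,z_5^2,z_5^2,1,\dots,1)Q\trans,0\bigr).
\]
Let $\Gamma$ be the group generated by the even permutations of $z_1,\dots,z_5$
and the changes of two signs. It acts on the manifold, with each permutation
also applied to the first five pairs of columns of $Q$. By genericity,
$\Bbbk[Q,z]$ is isomorphic to the ring of polynomial functions over $\Bbbk$ on
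the manifold. So $\Gamma$ acts faithfully on the field $\mathbb L=\Bbbk(Q,z)$.
Its fixed field $\mathbb L^\Gamma$ contains $\Bbbk$ and the entries of $M_0$.

The group $\Gamma$ equals its commutator subgroup. This is true of the
alternating group on five letters, and the sign change on $\{b,c\}$ is the
commutator of the sign change on $\{a,b\}$ with a 3-cycle that fixes $a$ and
sends $b$ to $c$. Thus $\Gamma$ has no nontrivial solvable quotient. Let
$\mathbb K\subset\mathbb C$ be the field of numbers expressible by radicals over
$\mathbb L^\Gamma$. The extension $(\mathbb L\cap\mathbb K)/\mathbb L^\Gamma$ is
Galois, and its group is a solvable quotient of $\Gamma$. It is therefore
trivial, and $\operatorname{Gal}(\mathbb{LK}/\mathbb K)\cong\Gamma$. Let
$\mathbb E\subset\mathbb{LK}$ be the fixed field of the sign change on
$\{1,2\}$. Then $\mathbb E$ contains $\mathbb K$, the entries of $Q$, and all
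$z_j^2$, but
\begin{equation}
\label{eq:notin}
z_1\notin\mathbb E.
\end{equation}

Every quantity computed by the algorithm has a Taylor series at $M_0$ with
coefficients in $\mathbb K$. This follows by induction, using the geometric
series for divisions and the binomial series for roots. Both apply because there
is no breakdown at $M_0$.

Now keep $Q$ and $\omega=z_1^2$ fixed, and let $x=(x_3,\dots,x_n)$ vary in
$\cI^{n-2}$. We have $M_*=M_0$ at
$x^0=(z_2^2,z_2^2,\dots,z_5^2,z_5^2,1,\dots,1)$. Let $f(x)$ be the trace
in~\eqref{eq:trace}, and let $g(x)=\phi(\omega)^3$. Both functions are analytic
on $\cI^{n-2}$, and their Taylor coefficients at $x^0$ lie in $\mathbb E$.
Suppose that $g$ is not identically zero. Lemma~\ref{lem:split} gives
$f^2=-4\omega g^2$ on the open set where $g\ne0$. By analyticity,
$f=\pm2\mi z_1g$ everywhere, with a fixed sign. Comparing a nonzero Taylor
coefficient of $g$ at $x^0$ with that of $f$ gives $z_1\in\mathbb E$, contrary
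to~\eqref{eq:notin}.

Hence $g=0$. It follows that $r(M_*,\omega)=0$ when no $x_i$ equals $\omega$,
and then for all $x$ by continuity. The pairs $(Q,z_1^2)$ that come from generic
points are dense in $SO(n)\times\cI$, so~\eqref{eq:claim} is proved.

Finally, take signed permutation matrices for $Q$ in~\eqref{eq:claim}. We find
that $r(\cM(\diag(x_1,\dots,x_n),0),w)$ vanishes whenever two of the $x_i$ equal
$w$. By Lemma~\ref{lem:order}(a) with $h=1$, the nonzero polynomial $r(I,w)$
vanishes at $w=1$ to order at least $n-1$. Its degree is $m-n$, so $m\ge2n-1$.
\end{proof}

Theorem~\ref{thm:finite} covers reductions to Hermitian eigenvalue problems,
Hermitian-definite pencils, products of positive definite matrices, and singular
value problems, since each yields a diagonalizable $F$. It also applies to
finite algorithms for a real skew-symmetric matrix $W$ near $J$, because they
can be composed with the map $M=LL\trans\mapsto W=L\trans JL$ of~\cite{Shao}.
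Thus, for $n\ge10$, no finite algorithm without breakdown at $W=J$ achieves the
halving that~\cite{KM} obtains from a polar decomposition.

\subsection{Reductions by matrix operations}
We next allow breakdowns and defective outputs, and count calls to matrix
kernels. A \emph{matrix algorithm} starts from any collection of matrices whose
entries are affine functions of $M$ with complex coefficients. One
\emph{operation} forms the sum or product of two available matrices, or the
inverse of one whose determinant is not identically zero. Transposition,
conjugation, and addition of or multiplication by constant matrices are free.
All matrices have at most $2n$ rows and columns. Submatrices, block assembly,
and linear solves can be expressed in this model. Factorizations and matrix
square roots are not among its operations.

\begin{theorem}
\label{thm:count}
Suppose that a matrix algorithm with $t$ operations returns a reduction $F$ of
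order $m$ on a set of definite inputs of positive measure. Then
\[
m\ge2n-2^t\sqrt{32n}.
\]
In particular, $m=n$ requires $t\ge\frac12\log_2n-\frac52$.
\end{theorem}
\begin{proof}
We start with the standard conversion of a formula into a determinant, as
in~\cite{Valiant}. Say that a rational matrix has \emph{size} at most $s$ if it
equals $D-CN^{-1}E$, where $C,D,E,N$ are affine in $M$, $N$ has order at most
$s$, and $\det N$ is not identically zero. The initial matrices have size zero,
and the free steps do not increase the size. For a sum, the sizes add, by taking
$\diag(N,N')$. The matrices $ZZ'$ and $Z^{-1}$ are the Schur complements of the
trailing blocks of
\[
\begin{bmatrix}0&Z\\Z'&-I\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}0&I\\I&-Z\end{bmatrix}.
\]
By the quotient property of Schur complements, eliminating such a block
increases the size by at most its order. An operation on matrices of size at
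most $s$ therefore gives size at most $2s+2n$. So $F=D-CN^{-1}E$ has size at
most $2n(2^t-1)$, and
\[
\cL(M,w)=\begin{bmatrix}D-wI&C\\E&N\end{bmatrix}
\]
is an affine matrix of order $\ell\le2n\,2^t$.

Divide $\det\cL=\det N\det(F-wI)$ by $p$, whose leading coefficient in $w$ is
$\pm1$. The $\lambda_j$ are distinct almost everywhere, so the remainder
vanishes on a set of positive measure and hence identically. Thus $\det\cL=pr$,
where $r$ is a nonzero polynomial of degree $m-n$ in $w$. Put $j=2n-m$. Then
$j\le n$, and we may assume $j\ge1$.

By~\eqref{eq:will}, there is a real symplectic $S$ for which
\[
\rho(x,w)=r\bigl(S\trans\cM(\diag(x_1,\dots,x_n),0)S,\ w\bigr)
\]
is a nonzero polynomial. Its degree in $w$ is at most $n-j$. Its total degree is
at most $\ell-n$, because $\rho\prod_i(x_i-w)$ is the determinant of an affine
matrix of order $\ell$.

Let $h=\lfloor4\ell/n\rfloor\ge4$. Then $\rho$ vanishes whenever $h+1$ of the
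$x_i$ equal $w$. Otherwise it would be nonzero at a point with positive
coordinates where exactly $h+1$ of them equal $w$, and Lemma~\ref{lem:hessian}
would give $h+1\le4\ell/n$. Lemma~\ref{lem:order}(b) now yields
\[
\ell\ge n+\frac{j(j-h)}{2h}\ge\frac{j^2}{2h}\ge\frac{j^2n}{8\ell}.
\]
Hence $j\le\ell\sqrt{8/n}\le2^t\sqrt{32n}$.
\end{proof}

Pivoting does not evade this bound, since one of finitely many branches is taken
on a set of positive measure. Returning a pencil $F_1-wF_2$ with $F_2$
nonsingular saves at most two operations. Note also that a bounded number of
operations removes only $O(\sqrt n)$ of the $2n$ dimensions.

\subsection{Formulas with matrix square roots}
Casida's formula contains a matrix square root, which neither of the preceding
models allows. Formulas of that kind can be excluded by a separate and shorter
argument. A \emph{closed formula} is an expression built from $A$, $B$, and
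constant multiples of $I$ by sums, products, inverses, transposes, conjugates,
and principal matrix square roots.

\begin{theorem}
\label{thm:casida}
For $n=6$, no closed formula is a reduction for all $(A,B)$ near $(I,0)$.
Consequently, no closed formula reduces the complex definite problem in all
dimensions.
\end{theorem}
\begin{proof}
Let $\Bbbk$ be generated by $\mi$, the constants in the formula, and their
conjugates. Choose $3\times3$ matrices $A_1,A_2,B_1$, with $A_1,A_2$ Hermitian
and near $I$ and with $B_1$ near $0$, whose 36 real parameters are algebraically
independent over $\Bbbk$. Let $\mathbb K$ be the field of numbers expressible by
radicals in these parameters over $\Bbbk$. It is closed under conjugation. Put
\[
\Pi=\frac12\begin{bmatrix}1&-\mi\\\mi&1\end{bmatrix},\qquad
A=A_1\otimes\Pi+\conj{A_2}\otimes\conj\Pi,\qquad
B=B_1\otimes\Pi+B_1\trans\otimes\conj\Pi.
\]
Here $\Pi^2=\Pi$ and $\conj\Pi=\Pi\trans=I-\Pi$, so $A$ is Hermitian and $B$ is
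symmetric.

Cubic equations are solvable by radicals. Hence a matrix in
$\mathbb K^{3\times3}$ has its eigenvalues in $\mathbb K$, and by Hermite
interpolation its principal square root lies in $\mathbb K^{3\times3}$. The
matrices $X\otimes\Pi+Y\otimes\conj\Pi$ with $X,Y\in\mathbb K^{3\times3}$ are
therefore closed under all permitted operations. So the value of the formula has
all its eigenvalues in $\mathbb K$.

However, the spectrum of $H$ contains that of
\[
\begin{bmatrix}A_1&B_1\\-B_1\herm&-A_2\end{bmatrix}.
\]
The entries of this matrix are obtained from the 36 parameters by an invertible
linear map over $\Bbbk$. It is thus a generic matrix of order six, and the
Galois group of its characteristic polynomial is the full symmetric group. None
of its eigenvalues lies in $\mathbb K$, and neither do their squares.
\end{proof}

\section{Examples}
\label{sec:examples}
We first show that Theorem~\ref{thm:finite} is sharp. Following~\cite{Shao},
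compute $M=LL\trans$ and $W=L\trans JL$. The symmetric matrix $W\trans W$ has
each $\lambda_j^2$ as an eigenvalue twice. By Cauchy interlacing, deleting its
last row and column leaves every $\lambda_j^2$ in the spectrum. This gives a
symmetric reduction of order $2n-1$ with no breakdown on any definite input.

Order $n$ becomes possible as soon as one of the three requirements on the
algorithm is dropped.
\begin{enumerate}
\item \emph{Finiteness.} The spectral projector $P_+$ of $-\mi W$ for the
positive eigenvalues is analytic in $M$. Let $Y_0$ be a basis of its range at
$M=I$, and orthonormalize $P_+Y_0$ to get $Y$. Then $Y\herm W\trans WY$ is an
analytic Hermitian reduction of order $n$ near $I$. Computing $P_+$ is
equivalent to computing the polar factor of $W$, as in~\cite{KM}.
\item \emph{Absence of breakdown.} Householder tridiagonalization of $W$,
followed by an odd--even permutation, gives an $n\times n$ bidiagonal matrix
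with singular values $\lambda_j$~\cite{WG}. At $W=J$, the second reflector has
to be formed from a zero vector. An implementation tests for this case and
remains backward stable. Theorem~\ref{thm:finite} shows that some exceptional
case of this kind must occur.
\item \emph{Diagonalizability.} The companion matrix of $p(M,\cdot)$ is a
polynomial reduction of order $n$. It is defective at multiple eigenvalues, as
Corollary~\ref{cor:jordan} requires.
\end{enumerate}

Finally, we give an upper bound to accompany Theorem~\ref{thm:count}. It
combines the double eigenvalues of $H^2$, which are also used in~\cite{VL}, with
the Krylov doubling of Keller-Gehrig~\cite{KG}. We make no claim about its
numerical stability.

\begin{theorem}
\label{thm:upper}
For $1\le j\le n$, there is a matrix algorithm with at most
$3\lceil\log_2j\rceil+4$ operations that returns a reduction of order $2n-j$ for
almost every definite input.
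\end{theorem}
\begin{proof}
Compute $T=H^2$. Let $e$ be the vector of all ones, and let $R_i$ have the rows
$e\trans,e\trans T,\dots,e\trans T^{i-1}$. Two products and one sum take
$(R_i,T^i)$ to $(R_{2i},T^{2i})$. After $\lceil\log_2j\rceil$ such steps we can
extract $R_j=[R',R'']$, with $R'$ of order $j$. If $B=0$ and $A$ is diagonal
with distinct positive entries, then $R'$ is a nonsingular Vandermonde matrix.
So $R'$ is nonsingular almost everywhere. Three more operations give
\[
Y=\begin{bmatrix}-(R')^{-1}R''\\I_{2n-j}\end{bmatrix},
\qquad F=[0,\ I_{2n-j}]\,TY.
\]
The eigenspace of $T$ for $\lambda_k^2$ has dimension at least two, so it
contains some $x\ne0$ with $e\trans x=0$. Then $R_jx=0$. Hence $x=Y\xi$ with
$\xi\ne0$, and $F\xi=\lambda_k^2\xi$.
\end{proof}

\section{Conclusions}
The different treatment of real and complex problems in~\cite{Shao} reflects a
difference between the problems themselves. For $n\ge10$, the least order of a
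diagonalizable reduction computed by a finite algorithm without breakdown is
exactly $2n-1$ for complex data, whereas order $n$ is available for real data.
With sums, products, and inverses of matrices of order at most $2n$, halving
takes $\Theta(\log n)$ operations for complex data and one for real data.

Some questions remain. We do not know whether the threshold $n\ge10$ can be
lowered. Theorems~\ref{thm:count} and~\ref{thm:upper} determine the cost of
removing $j$ dimensions up to a constant factor when $j\ge n^{1/2+\epsilon}$ for
a fixed $\epsilon>0$, but the lower bound gives nothing for $j=O(\sqrt n)$. It
is also open whether a logarithmic lower bound persists when Cholesky and QR
factorizations count as single operations.

\end{document}
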